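# How Estimation-of-Distribution Algorithms Learn Linkage by Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimation-of-distribution algorithm (EDA) optimizes a function by repeatedly sampling from a model and refitting the model to the best samples. Multivariate EDAs also learn which variables interact, but the runtime theory of discrete EDAs has been confined to product models. We give a runtime analysis of EDAs that learn their dependency graph. With truncation selection and a polynomial population, the dependency-tree EDA optimizes the Ising model with $\pm1$ couplings on any unknown forest in polynomial time. It recovers every edge after one generation and ends up sampling the optima almost uniformly. The proof adapts an idea of Nichani, Damian and Lee from the study of attention: the statistic that drives learning obeys a data processing inequality, so it is largest on the true edges. As a special case, we prove that MIMIC learns all $2^{n/2}$ optima of EqualBlocksOneMax, which Doerr and Krejca had observed experimentally. We also give forests on which the same algorithm, with the same parameters but a product model, needs exponential time.

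## 1 Introduction

Estimation-of-distribution algorithms are a widely used family of black-box optimizers [1]. They replace mutation and crossover by a probabilistic model. In each generation they draw a population from the model, keep its fittest members, and fit the next model to them. In *univariate* EDAs such as the UMDA [2], the model is a product distribution.

A main reason to use a model is that it can represent *linkage*, the pattern of interactions among the variables. MIMIC [3], the dependency-tree algorithm [4] and the BMDA [5] estimate linkage by computing a mutual information for each pair of variables and retaining the strongest pairs. These algorithms date from the 1990s, yet the runtime theorems surveyed by Krejca and Witt [6] all concern univariate models. Lehre and Nguyen [7] describe the analysis of multivariate EDAs as a goal for which that work prepares.

There are two obstacles. First, a selected population is not a sample from a graphical model, because a fitness threshold couples all the variables. Guarantees for structure learning therefore do not apply. Second, each model generates the data for the next one. Sampling errors feed back for polynomially many generations, and no polynomial population could offset growth by a constant factor per generation. This leads to our question:

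<p align="center"><b>Can an EDA learn unknown linkage from selection and use it to optimize in polynomial time?</b></p>

### 1.1 Our Contributions

We answer this question for the Ising model on forests, a standard benchmark with interacting variables.

- We prove that the dependency-tree EDA, with a single choice of parameters, optimizes every Ising forest in polynomial time (Theorem 1 and Corollary 1). To our knowledge, this is the first runtime guarantee for a discrete EDA that learns its dependency graph.
- The final model is almost uniform on the set of optima. For EqualBlocksOneMax this also holds for MIMIC. It proves, for a larger polynomial population, the behavior reported experimentally in [8].
- The proof shows that selected populations satisfy a strict data processing inequality along the hidden forest, although they are not Markov on it (Lemma 2). It also shows that sampling errors grow only polynomially over the entire run (Lemma 4).
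- We exhibit forests on which removing the edges from the model makes the runtime exponential, for every population size $\lambda\ge n^4$ (Theorem 2).

### 1.2 Related Work

**Multivariate EDAs.** Mühlenbein, Mahnig and Ochoa [9] and Zhang [10] analyze factorized EDAs in the infinite-population limit, with the factorization supplied in advance. Pelikan, Sastry and Goldberg [11] predict population sizes using approximate models. Lehre and Nguyen [7] prove a lower bound for the UMDA on a deceptive function and find experimentally that MIMIC does better. Doerr and Krejca [12] then show that the UMDA solves that function once its population is large enough. Theorem 2 concerns exactly this large-population regime. Runtime bounds also exist for linkage-based recombination algorithms [13, 14], which do not sample from a fitted distribution.

**Ising benchmarks.** Sudholt [15] proves that mutation-based evolutionary algorithms need exponential expected time on Ising trees, whereas crossover with fitness sharing is efficient. Doerr and Krejca [8] introduce EqualBlocksOneMax. They prove that a product model which samples its optima with inverse-polynomial probability is concentrated on a Hamming ball of logarithmic radius.

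**Learning graphs through mutual information.** Chow and Liu [16] fit a tree by maximizing the total mutual information on its edges. Sample complexity bounds [17, 18] assume independent draws from a fixed distribution. Our starting point is the work of Nichani, Damian and Lee [19]. They identify the gradient of an attention layer with a $\chi^2$-mutual information, separate true edges from other pairs by a strict data processing inequality, and preserve this separation by induction over training. We follow that plan with selection in place of gradient descent, and we borrow their use of the number of leaves to count vertices at a given distance. In their setting the data distribution is fixed and conditionally Markov. Here it is neither, which is why Lemmas 2 and 4 are needed.

## 2 Setup

### 2.1 The Algorithm

The search space is $\{\pm1\}^n$. The algorithm stores a *table* of first moments $a_u$ and second moments $a_{uv}$. These define the laws

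$$A_u(x_u)=\frac{1+a_ux_u}{2},\qquad A_{uv}(x_u,x_v)=\frac{1+a_ux_u+a_vx_v+a_{uv}x_ux_v}{4}.$$

Its parameters are a population size $\lambda$, a selection rate $\alpha=\mu/\lambda$, and a learning rate $\eta\in(0,1]$.

**Algorithm 1.** Set the table to zero. For $t=0,1,2,\dots$:

1. Choose a forest $T_t$ from the table by a *structure rule*.
2. Root each component of $T_t$. Let $P_t$ be the Markov distribution on $T_t$ whose root and conditional probabilities are read from the table and clipped to $[1/n,1-1/n]$. Undefined conditional probabilities are set to $1/2$.
3. Draw $\lambda$ independent samples from $P_t$ and select the best $\mu$, breaking ties uniformly at random.
4. Replace each entry $a$ by $(1-\eta)a+\eta\hat a$, where $\hat a$ is the corresponding moment of the selected samples.

We consider three structure rules.

- The **Chow–Liu rule** takes a maximum-weight spanning tree. The weights may be Shannon mutual informations, as in [4], or $\chi^2$-mutual informations $\sum A_{uv}^2/(A_uA_v)-1$, as in [5]. Step 4 is a normalized form of the decaying counts of [4].
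- The **MIMIC rule** builds a path. It starts at a variable of least entropy and repeatedly appends an unused variable of least conditional entropy given the last one. With $\eta=1$, this is MIMIC as specified in [8].
- The **empty rule** uses no edges. With $\eta=1$, this is the UMDA.

The runtime is the number of evaluations made until an optimum is sampled.

### 2.2 Problem Setup: Ising Forests

**Task 1.** Let $F$ be an unknown forest on $[n]$ with $m$ edges and no isolated vertices. Each edge has an unknown coupling $J_{uv}\in\{\pm1\}$. Minimize the number of violated edges,

$$K(x)=\sum_{e\in F}z_e,\qquad z_{uv}=\frac{1-J_{uv}x_ux_v}{2}.$$

We have $n/2\le m<n$, and there are $2^{n-m}$ optima. Flipping coordinates changes neither the informations nor the clipping, so we may assume $J\equiv1$. We write $y_{uv}=x_ux_v=1-2z_{uv}$.

### 2.3 Examples

**Ising trees.** The complete binary tree is the benchmark of [15]. It has two global optima and many local ones.

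**EqualBlocksOneMax.** A perfect matching gives the benchmark of [8], which has $2^{n/2}$ optima.

## 3 What Does the Algorithm Learn?

We first describe a run without sampling error. For $q\in(0,1/2]$, put

$$\rho=1-2q,\qquad s=q(1-q),\qquad \sigma^2=ms.$$

Root each component of $F$, and let $p(v)$ be the parent of $v$. Let $Q_q$ be the law under which the root spins are uniform, the $z_e$ are Bernoulli$(q)$, and all these variables are independent.

Random tie-breaking amounts to ranking by $K+\zeta$, where $\zeta$ is independent and uniform on $[0,1]$. A threshold $\theta$ then accepts level $k$ with probability

$$w_\theta(k)=\min\{1,\max\{0,\theta-k\}\}.$$

For a distribution $P$, define $\mathrm{Sel}(P)=w_\theta(K)P/\alpha$, where $\theta$ solves $\mathbb E_Pw_\theta(K)=\alpha$.

**Definition 1 (Idealized run).** Let $M_0$ be uniform, and set

$$q_t=M_t(z_e=1),\qquad M_{t+1}=(1-\eta)M_t+\eta\,\mathrm{Sel}(Q_{q_t}).$$

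Let $t_*$ be the first time at which $\sigma_t\le\sigma_0$, where $\sigma_0$ is a large absolute constant.

Since $M_t(x)$ depends only on $K(x)$, the value $q_t$ does not depend on $e$. We will show that the table follows the moments of $M_t$ and that $P_t$ follows $Q_{q_t}$. The algorithm thus learns the Gibbs measure of the hidden forest and gradually lowers its temperature.

**Lemma 1.** The sequence $q_t$ decreases up to time $t_*$, and

$$t_*\asymp\frac{\sqrt n}{\eta},\qquad \rho_1\asymp\frac{\eta}{\sqrt n},\qquad \frac2m\le q_{t_*}\le\frac{2\sigma_0^2}{m},\qquad \sum_{t<t_*}\frac{\eta}{\sigma_t}\lesssim\log n.$$

## 4 Main Results

### 4.1 Assumptions

**Definition 2 (Growth).** Let $\mathrm{vol}(r)$ be the largest number of edges in a ball of radius $r$ in $F$, and let $\Gamma=\max_{r\ge1}\mathrm{vol}(r)/\sqrt{mr}$.

Suppose each component has at most $L$ leaves. Then at most $L$ vertices lie at any given distance from a fixed vertex. Hence $\mathrm{vol}(r)\le\min(m,Lr)$ and $\Gamma\le\sqrt L\le\sqrt n$.

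**Assumption 1.** We have $1/10\le\alpha\le1/2$ and $1/n\le\eta\le1$. Moreover, $(\eta+\tfrac12-\alpha)\Gamma\le B$ for a constant $B$.

**Assumption 2.** If $F$ is a single path, then $\alpha$ is at distance at least $1/n$ from every value of the distribution function of $\mathrm{Bin}(m,1/2)$.

Assumption 2 excludes an actual tie. On a path with $m$ odd and $\alpha=1/2$, the first selection correlates the two endpoints exactly as strongly as it correlates neighbors.

Throughout, $n$ is sufficiently large. The constants $c,C$ and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $B$.

### 4.2 Main Theorem

**Theorem 1 (Guarantee for Algorithm 1).** Let Assumptions 1 and 2 hold. Use the Chow–Liu rule with either weight or, if $F$ is a perfect matching, the MIMIC rule. There is a constant $C$ such that, for every $\lambda\ge n^C$, the following hold with probability at least $1-e^{-n}$.

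1. $T_t\supseteq F$ for all $1\le t\le t_*$.
2. $P_{t_*}(K=0)\ge c$, and every optimum $x$ satisfies $P_{t_*}(x\mid K=0)=(1+O(1/n))\,2^{m-n}$.
3. An optimum is sampled within $O(\lambda\sqrt n/\eta)$ evaluations.

**Corollary 1.** With a suitable polynomial $\lambda$, these conclusions hold in each of the following cases.

- (a) The Chow–Liu rule on *every* forest, with $\alpha=\frac12-\frac1n$ and $\eta=n^{-1/2}$. Here $t_*=O(n)$.
- (b) The Chow–Liu rule on forests whose components have at most $\sqrt n$ vertices, with $\eta=1$ and any $\alpha\in[\frac1{10},\frac12]$. Here $t_*=O(\sqrt n)$.
- (c) MIMIC on EqualBlocksOneMax, with any $\alpha\in[\frac1{10},\frac12]$. Here $t_*=O(\sqrt n)$.

*Proof.* Take $B=2$. In (b) and (c), $\Gamma\le\sqrt2$ and $F$ is not a path. In (a), $\Gamma\le\sqrt n$, and each value of the binomial distribution function either equals $1/2$ or differs from it by $\Omega(n^{-1/2})$. ∎

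## 5 Proof Sketch

Complete proofs are given in the appendices.

### 5.1 Learning the Forest

Under $M_t$ every spin is uniform, so the $\chi^2$-mutual information of a pair is its squared correlation. If $M_t$ were Markov on $F$, data processing would show that an edge carries at least as much information as any path containing it.

Monotonicity takes the place of the Markov property. The density of $M_t$ is nonincreasing in $K$, so its discrete gradient in the direction of repairing an edge is a nonnegative measure $\nu$. The correlation across that edge is the total mass of $\nu$. The correlation across a longer path is the integral of a sign against $\nu$. The endpoints of the path are therefore distributed like the endpoints of an edge, after one of them has passed through a binary symmetric channel. We bound the noise of this channel from below.

**Lemma 2 (Data processing under selection).** For $1\le t\le t_*$, the correlation $\mathbb E_{M_t}[x_ux_v]$ equals $\rho_t$ if $uv\in F$. For every other pair of distinct vertices, its absolute value is at most $\rho_t-n^{-4}$.

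**Lemma 3.** Let $1\le t\le t_*$. If every table entry is within $n^{-10}$ of the corresponding moment of $M_t$, then the rules in Theorem 1 return $T_t\supseteq F$.

### 5.2 Controlling the Feedback

Once $T_t\supseteq F$, the model depends on three kinds of error:

- the edge errors $b_e=A_e(z_e=1)-q_t$;
- the biases, which we record as $g_v=a_v-\rho_ta_{p(v)}$, with $g_v=a_v$ at roots;
- the correlations $a_{uv}$ between different components of $F$.

Let $\delta_t=\|b\|_1+\|g\|_1+\max|a_{uv}|$, where the maximum is over pairs in different components and is zero if $F$ is connected.

**Lemma 4 (One generation).** Let $t<t_*$, $T_t\supseteq F$ and $\delta_t\le n^{-20}$. Suppose that the first and second moments of the selected samples are within $\varepsilon$ of those of $\mathrm{Sel}(P_t)$. Then

$$\|P_t/Q_{q_t}-1\|_\infty+\|\mathrm{Sel}(P_t)-\mathrm{Sel}(Q_{q_t})\|_1\lesssim n^2\delta_t,$$

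$$\delta_{t+1}\le\Big(1+\frac{C\eta}{\sigma_t}\Big)\delta_t+Cn\,(n^4\delta_t^2+\varepsilon).$$

The biases are the difficult part, since selection transmits a bias at one vertex to its whole component. In the coordinates $g$, the leading part of this transmission goes only to ancestors, and it is summable. The next part reaches all vertices. Its coefficient nearly vanishes when the threshold is near the median and $\eta$ is small, which explains Assumption 1.

By Lemma 1, the product of the factors $1+C\eta/\sigma_t$ is polynomial in $n$. A polynomial population therefore keeps the errors below the margin of Lemma 2, and the induction closes.

## 6 Removing the Edges

Fix an integer $N\ge1$, let $n$ be even, and put $\Delta=\lfloor n^{1/10}\rfloor$. A *double star* consists of two adjacent hubs, each with $\Delta$ leaves. Let $F_N$ consist of $N$ double stars and a perfect matching on the remaining vertices.

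**Theorem 2.** For every $\alpha\in[\frac1{10},\frac12]$ and every $\lambda\ge n^4$, the UMDA samples an optimum of $F_N$ within $\exp(n^{1/200})$ evaluations with probability at most $2^{-N}+o(1)$.

The two halves of each double star commit to nearly independent signs, and a product model cannot reverse a whole star. By Corollary 1(b), changing only the structure rule gives a polynomial runtime on the same instance.

These results have limits. We have not computed the exponent in Theorem 1, and the experiments in [8] need only $\lambda=O(n\log n)$. Theorem 1 does not cover couplings of unequal magnitude, or $\eta=1$ on forests of unbounded growth. Theorem 2 does not cover $\lambda<n^4$.

## References

[1] P. Larrañaga and J. A. Lozano, editors. *Estimation of Distribution Algorithms*. Kluwer, 2002.

[2] H. Mühlenbein and G. Paaß. From recombination of genes to the estimation of distributions I. PPSN, 1996.

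[3] J. S. De Bonet, C. L. Isbell and P. Viola. MIMIC: Finding optima by estimating probability densities. NIPS, 1996.

[4] S. Baluja and S. Davies. Using optimal dependency-trees for combinatorial optimization. ICML, 1997.

[5] M. Pelikan and H. Mühlenbein. The bivariate marginal distribution algorithm. In *Advances in Soft Computing*, 1999.

[6] M. S. Krejca and C. Witt. Theory of estimation-of-distribution algorithms. arXiv:1806.05392.

[7] P. K. Lehre and P. T. H. Nguyen. On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help. FOGA, 2019.

[8] B. Doerr and M. S. Krejca. Bivariate estimation-of-distribution algorithms can find an exponential number of optima. *Theoretical Computer Science*, 2023.

[9] H. Mühlenbein, T. Mahnig and A. Ochoa Rodriguez. Schemata, distributions and graphical models in evolutionary optimization. *Journal of Heuristics*, 1999.

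[10] Q. Zhang. On stability of fixed points of limit models of univariate marginal distribution algorithm and factorized distribution algorithm. *IEEE Transactions on Evolutionary Computation*, 2004.

[11] M. Pelikan, K. Sastry and D. E. Goldberg. Scalability of the Bayesian optimization algorithm. *International Journal of Approximate Reasoning*, 2002.

[12] B. Doerr and M. S. Krejca. The univariate marginal distribution algorithm copes well with deception and epistasis. arXiv:2007.08277.

[13] B. W. Goldman and D. Sudholt. Runtime analysis for the parameter-less population pyramid. GECCO, 2016.

[14] Y. Qiao and M. Gallagher. Analyzing the runtime of the gene-pool optimal mixing evolutionary algorithm (GOMEA) on the concatenated trap function. GECCO Companion, 2024.

[15] D. Sudholt. Crossover is provably essential for the Ising model on trees. GECCO, 2005.

[16] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 1968.

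[17] C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. STOC, 2021.

[18] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. STOC, 2021.

[19] E. Nichani, A. Damian and J. D. Lee. How transformers learn causal structure with gradient descent. arXiv:2402.14735.

[20] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 1997.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## A Preliminaries

We use three standard facts about a sum $Z$ of independent Bernoulli variables with variance $v^2>0$; see [20].

- The law of $Z$ is unimodal.
- Its distribution function is uniformly within $O(1/v)$ of the Gaussian one with the same mean and variance.
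- Its point probabilities are uniformly within $O(1/v^2)$ of the density of that Gaussian (the local limit theorem).

Let $\sigma\ge\sigma_0$, let $\theta$ be the threshold of $Q_q$, and write $w=w_\theta$. These facts give

$$|\theta-mq|\lesssim1+\sigma(\tfrac12-\alpha).\tag{1}$$

They also show that the point probabilities of $\mathrm{Bin}(m,q)$ and $\mathrm{Bin}(m-1,q)$ are $O(1/\sigma)$ everywhere and $\asymp1/\sigma$ within distance $3$ of $\theta$.

The sequence $w(k)-w(k+1)$ is a probability vector on $\{\lfloor\theta\rfloor-1,\lfloor\theta\rfloor\}$. Finally, for any function $h$ of the edge variables,

$$\mathbb E_{Q_q}[(z_e-q)h]=s\,\mathbb E_{Q_q}\big[h|_{z_e=1}-h|_{z_e=0}\big].\tag{2}$$

**Proof of Lemma 1.** Let $t<t_*$ and $K^\circ=K-z_e$. By (2),

$$q_t-q_{t+1}=\frac{\eta s_t}{\alpha}\,\mathbb E[w(K^\circ)-w(K^\circ+1)]\asymp\frac{\eta q_t}{\sigma_t}.$$

At $t=0$ this gives the estimate of $\rho_1$. For large $\sigma_0$ it gives $q_{t+1}\ge q_t/2$, so $\sigma_0^2/2\le mq_{t_*}\le2\sigma_0^2$. It also shows that $\sqrt{mq_t}$ decreases by $\Theta(\eta)$ in each step, which determines the order of $t_*$. Finally,

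$$\sum_{t<t_*}\frac\eta{\sigma_t}\lesssim\sum_{t<t_*}\frac{q_t-q_{t+1}}{q_t}\le\log\frac{q_0}{q_{t_*}}\le\log n.\qquad∎$$

**Lemma 5 (Sampling).** For any model $P$, with probability at least $1-2n^2e^{-2n}$, all first and second moments of the selected samples are within $\varepsilon=40\sqrt{n/\lambda}$ of those of $\mathrm{Sel}(P)$.

*Proof.* Let $\theta$ be the threshold of $P$, and let $I$ be the set of samples with $K+\zeta\le\theta$. Apply Hoeffding's inequality to each $\phi\in\{1,x_u,x_ux_v\}$. With the stated probability, every sum $\sum_I\phi$ is within $2\sqrt{n\lambda}$ of $\mu\,\mathbb E_{\mathrm{Sel}(P)}\phi$. The selected set and $I$ are nested, so they differ in $\big||I|-\mu\big|\le2\sqrt{n\lambda}$ samples. Divide by $\mu\ge\lambda/10$. ∎

## B Data Processing under Selection

**Proof of Lemma 2.** The claim for edges is the definition of $\rho_t$. Pairs in different components have correlation zero by symmetry, and $\rho_t\gtrsim n^{-3/2}$.

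Suppose that $u,v$ are joined by the edges $1,\dots,d$, where $d\ge2$. Put $Y=y_2\cdots y_d$ and $z^\circ=(z_2,\dots,z_m)$. For a distribution $M$, define

$$\nu_M(z^\circ)=M(z_1=0,z^\circ)-M(z_1=1,z^\circ).$$

Suppose that $M(x)$ is a nonincreasing function of $K(x)$. Then $\nu_M\ge0$, and

$$\mathbb E_My_1-|\mathbb E_M[y_1Y]|=2\min_{\pm}\nu_M(Y=\pm1).\tag{3}$$

The nonnegativity of the left side is the familiar bound on Fourier coefficients of monotone functions [21]. We need a quantitative version.

Both $M_{t-1}$ and $S=\mathrm{Sel}(Q_{q_{t-1}})$ have nonincreasing densities, so $\nu_{M_t}\ge\eta\nu_S$. Write $q,\rho,\theta,w$ for the quantities at time $t-1$, and let $k=|z^\circ|$. Then

$$\nu_S(z^\circ)=\frac{Q_q(z^\circ)}{\alpha}\Big[\rho\,w(k)+q\big(w(k)-w(k+1)\big)\Big].$$

*Case $t\ge2$.* With probability at least $\alpha-O(1/\sigma_0)\ge\alpha/2$, we have $z_3+\dots+z_m\le\theta-2$. On this event $w(k)=1$, and the choice of $z_2$ gives each sign of $Y$ with probability at least $q$. Hence $\nu_S(Y=\pm1)\ge\rho q/2\gtrsim n^{-5/2}$.

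*Case $t=1$ and $d<m$.* Now $\nu_S$ has total mass $\rho_1/\eta\asymp n^{-1/2}$. It is exchangeable and supported on levels $k=m/2+O(\sqrt n)$. A constant fraction of its mass therefore has $z_2\ne z_m$. Exchanging these two coordinates flips $Y$. Hence $\nu_S(Y=\pm1)\gtrsim n^{-1/2}$.

*Case $t=1$ and $d=m$.* Here $F$ is a path and $Y=(-1)^k$. The two nonzero values of $w(k)-w(k+1)$ are the fractional part of $\theta$ and its complement. Both are at least $1/n$ by Assumption 2. They occur at consecutive levels, each of probability $\asymp n^{-1/2}$. Hence $\nu_S(Y=\pm1)\gtrsim n^{-3/2}$.

In all cases, (3) gives a gap of at least $c\eta n^{-5/2}\ge n^{-4}$. ∎

**Proof of Lemma 3.** Two uniform spins with correlation $r$ have $\chi^2$-mutual information $r^2$. Their Shannon information, in nats, is an even function of $r$ with second derivative at least $1$. By Lemma 2, every edge outweighs every non-edge under $M_t$ by at least $n^{-8}/2$.

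All pair probabilities under $M_t$ are at least $q_t/2\ge1/n$. Perturbing the table by $n^{-10}$ therefore changes each information and entropy by $O(n^{-9})$, and the separation persists. Kruskal's algorithm then takes all edges of $F$ first.

If $F$ is a matching, the MIMIC rule appends the partner of its last vertex whenever that partner is unused. Its path is thus a concatenation of matched pairs. ∎

## C Analyzing the Dynamics

Fix $t<t_*$. We drop the time index, use primes for time $t+1$, and write $\mathbb E$ for expectation under $Q=Q_q$. Put

$$\omega=1-\eta+\eta\,w(K)/\alpha,$$

so that $\mathbb E\omega=1$ and $\mathbb E[\omega z_e]=q'$.

### C.1 Correlations Created by Selection

In each expression below, $Y_d$ is the product of $y_e$ over $d$ edges that do not otherwise appear. By exchangeability, the choice of these edges is irrelevant. Define

$$U_d=\mathbb E[\omega(z_1-q)Y_d],\quad V_d=\mathbb E[\omega(z_1-q')Y_d],\quad Z_d=\mathbb E[\omega(z_1-q')(z_2-q)Y_d].$$

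Write $e_d=e^{-sd/2}$ and $\kappa=\eta\,(\eta+\frac12-\alpha+\frac1\sigma)$.

**Lemma 6.** We have

$$|U_d|\lesssim\frac{\eta s}{\sigma}(e_d+e_{m-d}),\qquad |V_d|,\ \frac{|Z_d|}{s}\lesssim\frac{\kappa}{m}e_d+\frac{\eta s}{\sigma}e_{m-d}.$$

*Proof.* For $j\in\{1,2,3\}$, let $D_j(d)=\mathbb E[w(K)Y_d\prod_{i\le j}(z_i-q)]$. The function $w$ is a convex combination of indicators $\mathbf 1\{K\le k\}$ with $|k-\theta|\le2$. When bounding $D_j$, we may therefore take $w$ to be one such indicator.

Let $\varphi(\tau)=1-q+qe^{\mathrm i\tau}$ and $\bar m=m-j$. Applying (2) $j$ times and using Fourier inversion gives

$$|D_j(d)|\le\frac{s^j}{2\pi}\int_{-\pi}^{\pi}|e^{\mathrm i\tau}-1|^{j-1}\,|\varphi(\tau)|^{\bar m-d}\,|\varphi(\tau+\pi)|^d\,d\tau.$$

Since $|\varphi(\tau)|^2=1-4s\sin^2(\tau/2)$, the product of the last two factors is at most

$$\exp\!\Big(-2s\big[(\bar m-d)\sin^2(\tau/2)+d\cos^2(\tau/2)\big]\Big).$$

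For $|\tau|\le\pi/2$, the bracket is at least both $\bar m\sin^2(\tau/2)$ and $d/2$. Elsewhere it is at least both $\bar m\cos^2(\tau/2)$ and $(\bar m-d)/2$. Averaging the two bounds in each range and integrating,

$$|D_j(d)|\lesssim s^j\big(\sigma^{-j}e_d+\sigma^{-1}e_{m-d}\big).\tag{4}$$

As $U_d=\eta D_1(d)/\alpha$, this proves the first claim.

We next sharpen (4) for $j=2$. For the indicator at level $k$,

$$D_2(0)=s^2\big(\mathbb P[\mathrm{Bin}(m-2,q)=k]-\mathbb P[\mathrm{Bin}(m-2,q)=k-1]\big)=s^2\,\mathbb P[\mathrm{Bin}(m-1,q)=k]\,\frac{(m-1)q-k}{(m-1)s}.$$

By (1), $|D_2(0)|\lesssim s^2\sigma^{-2}(\frac12-\alpha+\frac1\sigma)$. The identity $y_e=\rho-2(z_e-q)$ gives

$$D_2(d+1)=\rho D_2(d)-2D_3(d),\qquad V_{d+1}=\rho V_d-2Z_d.\tag{5}$$

Since $0\le\rho\le e^{-2s}$, we also have

$$\sum_{i<d}\rho^{d-1-i}e_i\lesssim\frac{e_d}{s},\qquad\sum_{i<d}\rho^{d-1-i}e_{m-i}\lesssim\frac{e_{m-d}}{s}.\tag{6}$$

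Solve the first recursion in (5), using (4) for $j=3$ and then (6). This yields

$$|D_2(d)|\lesssim\frac{s^2}{\sigma^2}\Big(\frac12-\alpha+\frac1\sigma\Big)e_d+\frac{s^2}{\sigma}e_{m-d}.$$

Now $U_0=q'-q$, so $Z_d=\eta D_2(d)/\alpha-U_0U_d$. Together with $s/\sigma^2=1/m$, this gives the bound on $Z_d$. The bound on $V_d$ follows from $V_0=0$, the second recursion in (5), and (6). ∎

### C.2 Propagation of Biases

For a non-root $v$, let $z_v$ and $y_v$ refer to the edge joining $v$ to its parent. Set

$$\xi_v=x_v-\rho x_{p(v)}=-2x_{p(v)}(z_v-q).$$

At roots, set $\xi_v=x_v$. These functions are orthogonal under $Q$, with $\mathbb E\xi_v^2=4s$ at non-roots. Define $\xi'_v$ in the same way using $q'$, and let

$$H_{vu}=\frac{\mathbb E[\omega\,\xi'_v\xi_u]}{\mathbb E\xi_u^2}.$$

**Lemma 7.** For every $u$, we have $\sum_v|H_{vu}|\le1+C\eta/\sigma$.

*Proof.* Entries between different components vanish by symmetry. The diagonal entry is $1$ at a root and $s'/s\le1$ elsewhere.

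For distinct non-roots $u,v$ in one component, let $d=d(u,v)$ be the number of edges strictly between their parent edges. If one of the two vertices is the root, let $d$ be the distance from the root to the parent of the other. Using $y_e(z_e-q)=-\rho(z_e-q)-2s$ and its primed version, we obtain the following values.

| Position of $u$ and $v$ | $H_{vu}$ |
|---|---|
| $u$ is the root | $-2V_d$ |
| $v$ is the root | $-U_d/(2s)$ |
| $v$ is a non-root ancestor of $u$ | $-(\rho'Z_d+2s'U_d)/s$ |
| $u$ is a non-root ancestor of $v$ | $-\rho Z_d/s-2V_d$ |
| neither is an ancestor of the other | $Z_d/s$ |

Fix $u$. It has at most one non-root ancestor for each value of $d$. By Lemma 6, the terms involving $U_d$ contribute $O(\eta/\sigma)$ in total.

For the remaining terms we use two counts over non-roots $v\ne u$ in the component of $u$. First, at most $\min\{m,\Gamma\sqrt{m(r+2)}\}$ of them have $d(u,v)\le r$. Summation by parts gives

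$$\sum_ve_{d(u,v)}\lesssim\min\{m,\Gamma\sqrt{m/s}\}=m\min\{1,\Gamma/\sigma\}.$$

Second, at most $r$ of them have $d(u,v)\ge m-r$. Indeed, if one such vertex exists, the path to it already contains $m-r$ edges whose values of $d$ are below $m-r$. Hence $\sum_ve_{m-d(u,v)}\lesssim1/s$.

By Lemma 6, the remaining terms therefore total $O(\kappa\min\{1,\Gamma/\sigma\}+\eta/\sigma)$. By Assumption 1, this is $O(\eta/\sigma)$. ∎

### C.3 Proof of Lemma 4

**Linearizing the model.** Every $|a_v|$ is at most $\|g\|_1$, and $q\ge2/m$. No probability is clipped, so for any rooting of $T$,

$$P=\prod_{v\text{ root of }F}A_v\ \prod_{v\text{ non-root}}\frac{A_{p(v)v}}{A_{p(v)}}\ \prod_{uv\in T\setminus F}\frac{A_{uv}}{A_uA_v}.$$

Since $T\supseteq F$ is a forest, each edge of $T\setminus F$ joins two components of $F$, and no two such edges join the same pair of components.

The formula has $O(n)$ factors, each within relative error $O(n\delta)$ of its value under $Q$. Thus $R=P/Q-1$ satisfies $\|R\|_\infty\lesssim n^2\delta$. Moreover, $R=R_1+R_2+R_3+O(n^4\delta^2)$, where

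$$R_1=\sum_e\frac{b_e(z_e-q)}{s},\qquad R_2=\sum_v\frac{g_v\xi_v}{\mathbb E\xi_v^2},\qquad R_3=\sum_{uv\in T\setminus F}a_{uv}x_ux_v.$$

The expression for $R_2$ comes from the identity

$$\frac{a_ux_u+a_vx_v}{1+\rho x_ux_v}-a_ux_u=\frac{(a_v-\rho a_u)(x_v-\rho x_u)}{1-\rho^2}.$$

**Linearizing selection.** Let $\tilde w$ be the acceptance function of $P$. The difference $\tilde w-w$ has constant sign, and $\mathbb E[\tilde w-w]=-\mathbb E[\tilde wR]$. Hence $\mathbb E|\tilde w-w|\le\|R\|_\infty$. This proves the first inequality of the lemma.

Levels near $\theta$ have probability $\gtrsim1/\sigma$, so the two thresholds differ by at most $1$. For any $|\phi|\le1$,

$$\mathbb E_{\mathrm{Sel}(P)}\phi-\mathbb E_{\mathrm{Sel}(Q)}\phi=\frac1\alpha\mathbb E\big[w(R_1+R_2+R_3)\phi\big]+\frac1\alpha\mathbb E[(\tilde w-w)\phi]+O(n^4\delta^2).\tag{7}$$

Both $Q$ and $K$ are invariant under flipping all spins of a component. This symmetry separates the three kinds of error. Below, $\mathrm{err}$ denotes a term of size $O(n^4\delta^2+\varepsilon)$.

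**Correlations between components.** Take $\phi=x_ux_v$ with $u,v$ in different components. The only linear term of (7) that can survive is the term of $R_3$ joining these two components. Its absolute value is at most its coefficient. Averaging with the old table entry shows that the largest such correlation increases by at most $\mathrm{err}$.

**Biases.** For $\phi=x_v$, only $R_2$ survives. Orthogonality gives $\mathbb E[R_2\xi_v]=g_v$ for all $v$, and hence $\mathbb E[R_2x_v]=a_v$. It follows that $a'_v=\mathbb E[\omega R_2x_v]+\mathrm{err}$, so $g'_v=(Hg)_v+\mathrm{err}$. By Lemma 7,

$$\|g'\|_1\le(1+C\eta/\sigma)\|g\|_1+n\cdot\mathrm{err}.$$

**Edge errors.** For $\phi=z_e$, the terms $R_2$ and $R_3$ vanish. By exchangeability,

$$\mathbb E[(\tilde w-w)z_e]=\frac{k_*}{m}\,\mathbb E[\tilde w-w],$$

where $k_*\in[0,m]$ is a weighted average of the levels on which $\tilde w\ne w$. If there are no such levels, take $k_*=\theta$. In either case $|k_*-\theta|\le2$. Taking $\phi=1$ in (7) gives $\mathbb E[\tilde w-w]=-\mathbb E[wR_1]+O(n^4\delta^2)$. Therefore

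$$b'_e=(1-\eta)b_e+\frac\eta\alpha\sum_fG_{ef}b_f+\mathrm{err},\qquad G_{ef}=\frac1s\,\mathbb E\Big[w\Big(z_e-\frac{k_*}{m}\Big)(z_f-q)\Big].$$

With $K^\circ=K-z_f$, identity (2) yields

$$G_{ff}=\mathbb E\Big[\Big(1-\frac{k_*}m\Big)w(K^\circ+1)+\frac{k_*}mw(K^\circ)\Big]=\alpha+O(1/\sigma),$$

$$\sum_eG_{ef}=\mathbb E\Big[w(K^\circ+1)+(K^\circ-k_*)\big(w(K^\circ+1)-w(K^\circ)\big)\Big]=\alpha+O(1/\sigma).$$

All off-diagonal entries of $G$ are equal, so their absolute values sum to $O(1/\sigma)$ in each column. Hence $\|b'\|_1\le(1+C\eta/\sigma)\|b\|_1+n\cdot\mathrm{err}$. Adding the three estimates proves the lemma. ∎

### C.4 Proof of Theorem 1

By Lemma 1, $t_*\le n^2$. With probability at least $1-e^{-n}/2$, the conclusion of Lemma 5 holds in every generation before $t_*$. We work on this event.

We show by induction that $\delta_t\le n^{-20}$ and $T_t\supseteq F$ for all $t\le t_*$. At time zero, $\delta_0=0$. The model is uniform whichever forest is chosen, so we may regard $T_0$ as $F$.

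Suppose the claim holds through time $t<t_*$. In Lemma 4, the quadratic term at step $i\le t$ is at most $Cn^{-15}\delta_i$. Iterating and applying Lemma 1,

$$\delta_{t+1}\le Cn\varepsilon\,t_*\prod_{i<t_*}\Big(1+\frac{C\eta}{\sigma_i}+Cn^{-15}\Big)\le\frac{n^{C_1}}{\sqrt\lambda}$$

for a constant $C_1$. This is at most $n^{-20}$ once $\lambda\ge n^{2C_1+40}$.

The entries not controlled by $\delta_{t+1}$ are the non-edges within a component. The error in each is a convex combination of zero and the errors of past selected samples. By Lemmas 4 and 5, it is $O(n^{-18})$. Lemma 3 now gives $T_{t+1}\supseteq F$, which completes the induction.

The linearization of the model in Section C.3 uses only $q\ge2/m$, $T\supseteq F$ and the bound on $\delta$. It therefore applies at time $t_*$ and gives $P_{t_*}/Q_{q_{t_*}}=1+O(n^{-18})$. The law $Q_{q_{t_*}}$ gives equal mass to all optima, with total mass $(1-q_{t_*})^m\ge e^{-4\sigma_0^2}$. This proves the second conclusion. Generation $t_*$ then contains an optimum except with probability $(1-c)^\lambda\le e^{-n}/2$. ∎

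## D Proof of Theorem 2

Constants in this appendix may depend on $N$. We call the vertices of the double stars the *core*. A *star* is one hub together with its leaves.

We may assume $\lambda\le\exp(n^{1/200})$. Otherwise all the evaluations in question are uniform samples, and each is optimal with probability $2^{-m}$.

### D.1 One Generation

Let $a_v$ now denote the means of the product model after clipping, so that $|a_v|\le1-2/n$. Let $\theta$ be the $(\mu+1)$-st smallest value of $K+\zeta$ in the population. Write $w=w_\theta$ and $\Phi(a)=\mathbb E_aw(K)$.

Given $\theta$, the selected samples in random order are independent draws from $wP/\Phi$. Hence the new mean, before clipping, is

$$a_v+(1-a_v^2)\,\frac{\partial_v\Phi}{\Phi}+\epsilon_v.\tag{8}$$

Here the derivative is taken with $\theta$ fixed. Given $\theta$ and the past, the noise $\epsilon$ is an average of $\mu$ independent centered vectors.

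Since $\lambda\ge n^4$, Hoeffding's inequality gives

$$|\Phi-\alpha|\le1/n,\qquad\|\epsilon\|_\infty\le n^{-8/5},\tag{9}$$

except with probability $e^{-\sqrt n}$ per generation. We stop the process if (9) fails. Over the period in question this has probability $o(1)$.

Consider the first $\sqrt n$ generations. While all means on the matching are at most $1/2$ in absolute value, a matched vertex $v$ with partner $u$ has $|\partial_v\Phi|\lesssim|a_u|/\sqrt n$. By (8) and induction, these means remain $O(n^{-11/10})$. The number $K_0$ of violated matching edges thus has variance $(1+o(1))n/8$, and a sample is optimal with probability $e^{-\Omega(n)}$.

By the local limit theorem, for $0\le i\le N(2\Delta+1)$,

$$\mathbb Ew(K_0+i)=\mathbb Ew(K_0)-\beta i+O(\Delta^2/n).\tag{10}$$

Here $\beta$ equals $(1+o(1))\sqrt{8/n}$ times the standard Gaussian density at its $\alpha$-quantile.

The contribution of the remainder in (10) to $\partial_v\Phi$ is multilinear in the core means. It is $O(\Delta^2/n)$ on the whole cube, and it vanishes at zero by symmetry. It is therefore $O(\Delta^3\|a\|/n)$, where $\|a\|$ is the largest absolute core mean. For a core vertex, the drift in (8) is consequently

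$$\gamma_t(1-a_v^2)\Big(\sum_{u\sim v}a_u+O(n^{-1/5})\|a\|\Big).\tag{11}$$

Here $\gamma_t=\beta/(2\Phi)=(1+o(1))\gamma$ uniformly in $t$, for a deterministic $\gamma\asymp n^{-1/2}$.

### D.2 The Stars Choose Independent Signs

For a star, let $h$ be the mean of its hub, and let $\ell=\Delta^{-1/2}\sum a_v$, summed over its leaves. Define

$$\Pi_0=(\mu\gamma\sqrt\Delta)^{-1/2},\qquad\Pi_{t+1}=(1+\gamma_t\sqrt\Delta)\Pi_t.$$

Let $\tau$ be the first time at which $\Pi_t\ge\Delta^{-1/8}$. We have $\Pi_0\lesssim n^{-7/4}$ and $\gamma\sqrt\Delta\,\tau\lesssim\log\lambda\lesssim\Delta^{1/20}$. In particular, $\tau=o(\sqrt n)$.

Up to time $\tau$, also stop the process if some core mean or some $\ell$ exceeds $\Delta^{1/16}\Pi_t$ in absolute value. Before this happens there is no clipping, and (11) gives

$$(h\pm\ell)_{t+1}=(1\pm\gamma_t\sqrt\Delta)(h\pm\ell)_t+\epsilon_t^\pm+O(r_t).\tag{12}$$

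Here $\epsilon_t^\pm$ is the corresponding combination of noises, and $r_t=\gamma\Delta^{1/16}\Pi_t+\gamma\sqrt\Delta\,\Delta^{3/16}\Pi_t^3$. These remainders satisfy

$$\sum_{t<\tau}\frac{r_t}{\Pi_t}\lesssim\Delta^{1/16+1/20-1/2}+\Delta^{3/16-1/4}=o(1).$$

It follows that

$$\frac{(h+\ell)_t}{\Pi_t}=X_t+o(1),\qquad X_t=\sum_{i<t}\frac{\epsilon_i^+}{\Pi_{i+1}}.$$

The process $X_t$ is a martingale, because $\gamma_i$ is determined by the past and the threshold of generation $i$.

By (10), the selected law of the core has density $1+o(1)$ relative to its product law. Across the $2N$ stars, the vector $\sqrt\mu\,\epsilon_i^+$ therefore has conditional covariance $2I+o(1)$ and bounded conditional fourth moments. The same holds for $\sqrt\mu\,\epsilon_i^-$. By Doob's inequality, $\sup_{t\le\tau}|X_t|$ is bounded in probability.

We next check that the additional stopping rule is unlikely to apply. With probability $1-o(1)$, all partial sums up to $\tau$ of each core noise $\epsilon_v$ and each $\epsilon^-$ are $O(\Pi_0\Delta^{1/40}\log n)$. For the former, use the Azuma–Hoeffding maximal inequality and a union bound. For the $2N$ latter, use Doob's inequality. Summation by parts in (12) then gives

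$$|(h-\ell)_t|\le C\Pi_0\Delta^{1/40}\log n+o(\Pi_t).$$

Summing (11) gives the same bound for each leaf mean, since its accumulated drift is $O(\Delta^{1/16-1/2}\Pi_t)$. Thus, with probability $1-o(1)$, all monitored quantities stay $o(\Delta^{1/16}\Pi_t)$ and the process reaches $\tau$.

We now use the martingale central limit theorem [22, Corollary 3.1] with the Cramér–Wold device. It states that a vector martingale converges in law to a standard Gaussian if, in probability, the conditional covariances of its increments sum to $I+o(1)$ and their conditional fourth moments sum to $o(1)$. For $X_\tau$, the first sum is $(2I+o(1))\sum_{i<\tau}(\mu\Pi_{i+1}^2)^{-1}=I+o(1)$. The second is $O(\gamma\sqrt\Delta)=o(1)$.

Hence the pairs $2\Delta^{1/8}(h_\tau,\ell_\tau)$ converge jointly to pairs $(G,G)$, with an independent standard Gaussian $G$ for each star. With probability $1-o(1)$, each star has $h_\tau$ and $\ell_\tau$ of a common sign and of absolute value at least $\Delta^{-1/4}$. With probability $1-2^{-N}-o(1)$, the two halves of some double star have opposite signs.

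### D.3 The Signs Become Permanent

Consider a positive star; negative stars are symmetric. While $h,\ell\ge\Delta^{-1/4}$, the bracket in (11) is at least $\Delta^{1/4}/2$ at the hub and at least $h/2$ at each leaf. Since $1-a_v^2\ge2/n$, every drift is $\gtrsim n^{-3/2}\Delta^{-1/4}$. This dominates the noise in (9), so no mean in the star decreases.

The hub reaches $1-2/n$ within $O(\log n/(\gamma\Delta^{1/4}))=o(\sqrt n)$ generations. Each leaf mean is at least $-o(1)$ at time $\tau$. Once the hub has reached $1-2/n$, a leaf gains $\Omega(\gamma)$ per generation until it exceeds $1/2$.

At time $\lfloor\sqrt n\rfloor$ the state is therefore *locked*. By this we mean that all means in each star have the sign of that star, hubs have $|a_v|=1-2/n$, and leaves have $|a_v|\ge c$.

To show that locked states persist, whatever happens on the matching, we use one more estimate.

**Lemma 8.** Let $Z$ be a sum of at most $n$ independent Bernoulli variables. If $\mathbb Ew(Z)\ge1/20$ and $\mathbb Ew(Z+1)\le3/4$, then $\mathbb E[w(Z)-w(Z+1)]\gtrsim n^{-1/2}$.

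*Proof.* The left side is $\mathbb P(\theta-1<Z+\zeta\le\theta)$. The variable $Z+\zeta$ has a unimodal density and variance at most $n$. Take any point between its $1/40$ and $7/8$ quantiles. By Chebyshev's inequality, each side of this point has mass at least $1/80$ within an interval of length $O(\sqrt n)$. By unimodality, the density at the point is $\gtrsim n^{-1/2}$.

If $[\theta-1,\theta]$ lies between these quantiles, the claim follows. Otherwise, the hypotheses imply that this interval has mass at least $1/40$. ∎

In a locked state, all hubs take their preferred values with probability $1-O(1/n)$. Conditional on this event, the edge variables are independent, and $w(K)$ has mean $\alpha+O(1/n)$.

Let $v$ be a leaf of a positive star, and let $K^\circ$ omit its edge. By Lemma 8,

$$2\,\partial_v\Phi=\mathbb E\big[x_{\mathrm{hub}}\big(w(K^\circ)-w(K^\circ+1)\big)\big]\ge cn^{-1/2}-O(1/n).$$

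Now let $v$ be the hub, and let $K^\pm$ be the value of $K$ when $x_v=\pm1$. We have $K^--K^+=\sum_{u\sim v}x_u\ge1$, except with probability $e^{-\Omega(\Delta)}$. Lemma 8 again gives

$$2\,\partial_v\Phi\ge\mathbb E[w(K^+)-w(K^++1)]-e^{-\Omega(\Delta)}\gtrsim n^{-1/2}.$$

Every core drift in (8) thus has the sign of its star and size $\gtrsim n^{-3/2}$. This exceeds the noise, so the state stays locked as long as (9) holds.

Finally, consider a locked double star whose halves have opposite signs. An optimum gives all its leaves the same value, so the $\Delta$ leaves of one half must all take their less likely value. This has probability at most $2^{1-\Delta}$. A union bound over $\exp(n^{1/200})$ evaluations completes the proof. ∎
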